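# Square-Root Regret for Projected Tabular Policy Gradient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The simplest policy gradient method stores one probability per state-action pair. It estimates the gradient from sampled returns, takes a step, and projects back to the simplex. It keeps no visit counts, value estimates or exploration bonuses. We ask how small its regret can be.

Dim and Mansour analyzed this method in finite horizon Markov Decision Processes (MDPs). Their main result (Theorem 3.4) bounds the regret over $K$ episodes by $\widetilde O(D_\rho H^{7/6}S^{2/3}A^{4/3}K^{5/6})$. Here $H$ is the horizon, $S$ and $A$ count the states and actions, $D_\rho$ is a distribution mismatch coefficient, and $\widetilde O$ hides logarithmic factors. They note that they do not reach the optimal rate $\sqrt K$.

Their algorithm keeps every action probability above a *floor* $\rho$. The floor costs regret of order $\rho K$ and leaves a variance of order $1/\rho$. Even a bound of the form $\rho K+\sqrt{K/\rho}$ would give only $K^{2/3}$.

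We reach $\sqrt K$ by setting the floor to zero in almost all updates. The variance is then unbounded, but the projection removes an unlikely action so quickly that it is almost never played. We keep the Euclidean projection and the estimator, except that we add 1 to every return. Batch sizes, step sizes and floors follow schedules that do not depend on the data. With $D=\sup_{\rho>0}D_\rho$, we prove the following.

- **Main result.** With one schedule common to all states, the regret is $\widetilde O(D^3H^4S^3A^3\delta^{-2}\sqrt K)$ with probability $1-\delta$ (Theorem 3.2).
- If the schedule may depend on the level of the state, the expected regret is $\widetilde O(DH^2SA^4\sqrt K)$ (Theorem 4.1).
- With a common schedule and a constant floor, the regret is $\widetilde O(DH^{5/3}S^{1/3}A^{2/3}K^{2/3})$, with logarithmic dependence on $1/\delta$ (Theorem 4.2).

The exponent $1/2$ is optimal already for stochastic bandits, where $D=1$ (Auer et al. 2002).

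### 1.1 Related Works

**Direct parameterization:** Agarwal et al. (2021) and Xiao (2022) give convergence rates with exact gradients. Bhandari and Russo (2021) and Hu et al. (2026) treat large steps, also with exact gradients. Theorem 4.2 uses their view of a large step as approximate policy iteration.

For stochastic gradients of variance $v$, Fatkhullin et al. (2024) prove a sample complexity of $\widetilde O(v\epsilon^{-3})$ under hidden convexity. With $v\approx1/\rho$ and $\rho\approx\epsilon$, this corresponds to regret of order $K^{3/4}$. We know of no earlier $\sqrt K$ bound for the Euclidean projected update with this estimator.

**Other policy gradient methods:** Zhang et al. (2021) prove regret $\widetilde O(K^{5/6})$ for softmax REINFORCE with a log barrier. Sample complexity of order $\epsilon^{-2}$ is known with variance reduction (Cesani et al. 2026) and for natural gradients with a simulator (Barua and Khodadadian 2026).

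Mei et al. (2023) and Lattimore (2026) study softmax policy gradient in bandits, with gap-dependent step sizes. Like these works, we must show that noise does not remove the best action.

**Algorithms designed for exploration:** Azar et al. (2017), Shani et al. (2020) and Levy et al. (2026) obtain $\sqrt K$ regret without a mismatch coefficient. Our results concern the plain gradient update and do not improve on those bounds.

**Borrowed ideas:** Training levels backwards is due to Bagnell et al. (2003), and Klein et al. (2024) combined it with softmax gradients. Our main schedule makes the gradient update imitate policy iteration with one switch at a time. Each switch is decided in a manner resembling action elimination (Even-Dar et al. 2006).

## 2 Model

We use the levelled model of Dim and Mansour. The nonterminal states are partitioned into levels $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, and each transition advances one level. There are $S\ge H$ such states, all reachable, and $A\ge2$ actions. Rewards lie in $[0,1]$ and may be random, with a law determined by the current state and action.

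The learner adds a reward of 1 at the end of every episode. This is a constant baseline and does not affect regret. Every return from a state then lies in $[1,L]$, where $L=H+1$.

Let $V^\pi$ and $Q^\pi$ be the resulting value functions, and let $d^\pi_s$ be the probability that $\pi$ visits $s$. Fix an optimal policy $\pi^*$ and write $\mathrm{gap}(\pi)=V^{\pi^*}(s_0)-V^\pi(s_0)\le H$.

**Definition 2.1** *If episode $k$ uses the policy $\pi^k$, then $\mathit{Regret}=\sum_{k=1}^K\mathrm{gap}(\pi^k)$.*

Write $\pi_s=\pi(\cdot|s)$ and $Q^\pi_s=Q^\pi(s,\cdot)$. The performance difference lemma (Kakade and Langford 2002) states that
$$V^{\pi'}(s_0)-V^\pi(s_0)=\sum_s d^{\pi'}_s\langle Q^\pi_s,\pi'_s-\pi_s\rangle .\tag{1}$$

**Mismatch coefficient:** Let $\Delta_\rho$ be the set of action distributions with all coordinates at least $\rho$. The coefficient $D_\rho$ is the maximum of $d^{\pi^*}_s/d^\pi_s$ over states and over policies with values in $\Delta_\rho$. We assume that $D=\sup_{\rho>0}D_\rho$ is finite. Thus $d^{\pi^*}_s\le Dd^\pi_s$ for all $\pi$ and $s$.

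This covers exactly the MDPs on which the bound of Dim and Mansour is sublinear in $K$. If $D<\infty$, then $D_\rho\to D$ as $\rho\to0$. If $D=\infty$, some policy avoids a state $s$ with $d_s^{\pi^*}>0$. Mixing it with the uniform policy gives $D_\rho\ge d_s^{\pi^*}/(HA\rho)$, and their choice of $\rho$ then makes their bound at least linear.

**The update:** Let $\mathrm{prox}_\rho$ be the Euclidean projection onto $\Delta_\rho$. An update with parameters $(m,\eta,\rho)$ runs $m$ episodes of $\pi$ and sets
$$\widehat g_s(a)=\frac1m\sum_{i=1}^m\frac{G^i_s\,\mathbb 1\{\text{episode $i$ plays $a$ at $s$}\}}{\pi(a|s)},\qquad \pi_s\leftarrow\mathrm{prox}_\rho(\pi_s+\eta\widehat g_s).\tag{2}$$
Here $G_s^i$ is the return from $s$ in episode $i$. If $\pi(a|s)=0$, we set $\widehat g_s(a)=0$. Otherwise its mean is the policy gradient coordinate $d^\pi_sQ^\pi(s,a)$.

**Notations:** We write $\ell=\ln(3K)$, $y_+=\max(y,0)$, and $e_a$ for a unit vector. Constants in $O(\cdot)$ are absolute.

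## 3 Direct parameterization with a common schedule

We first describe how update (2) behaves at one state when the floor is zero. We then build a schedule under which, with high probability, only one state is undecided at a time. The proofs are in Appendix A.

### 3.1 Following the gradient without a floor

For an integer $k\ge2$ and $0<b\le1/k$, define
$$\eta(k,b)=\frac{2^{-21}b^3}{kL\ell^{3/2}\sqrt K},\qquad f(k,b)=\frac{2^{13}k^3L}{b}\sqrt{\frac\ell K}.$$

**Lemma 3.1** *Suppose a state $s$ undergoes $N\le K$ updates with parameters $(1,\eta,0)$, where $\eta=\eta(k,b)$. Suppose that $d=d_s^\pi$ and $q=Q_s^\pi$ stay constant during these updates. Let $x_t$ be the distribution at $s$ after $t$ updates, and assume $x_0$ has $k$ nonzero coordinates, each at least $b$. Let $q_*=\max\{q_a:x_0(a)>0\}$. With probability at least $1-f(k,b)$,*
$$x_t(a)>0\ \Longrightarrow\ d\,(q_*-q_a)\le\frac3{\eta t}\qquad\text{for all $a$ and all }1\le t\le N.\tag{3}$$

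The proof has two parts. First, an action of probability $O(\eta)$ disappears within a few visits, so it is unlikely to cause a large jump. Second, a concave potential bounds the sum of the squared jumps along the whole run. This replaces a bound on the variance of each step.

### 3.2 Regret analysis

Given $\delta\in(0,1)$, set
$$\eta=\eta\Big(2,\frac1{4L}\Big),\quad \rho=\frac\eta A,\quad p=\frac{\delta}{2\cdot10^4DS^2A^2\ell^2},\quad I=1+\lfloor\log_2K\rfloor,\quad \chi=\frac p{20ID}.$$
Any known upper bound on $D$ may be used in its place throughout.

> **Algorithm 1.** Start from $\mathrm{prox}_\rho(\sigma_0)$, for any deterministic policy $\sigma_0$. In round $j=0,1,\dots$, draw $i$ uniformly from $\{0,\dots,I-1\}$ and set
> $$T_j=(1+\chi/2)^j,\quad N_j=\lceil T_j/\eta\rceil,\quad n=\min(2^i,\lceil HT_j\rceil),\quad m=\lceil pn/\rho\rceil .$$
> Apply update (2) to all states, as follows.
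>
> 1. *Filter:* $n-1$ updates with parameters $(1,2,0)$.
> 2. *Probe:* one update with parameters $(m,m\rho/L,0)$.
> 3. *Compare:* $N_j$ updates with parameters $(1,\eta,0)$.
> 4. *Commit:* $N_j$ updates with parameters $(1,2,0)$, except that the last has floor $\rho$.
>
> Stop after $K$ episodes.

The whole schedule can be drawn before the first episode.

**Theorem 3.2** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathit{Regret}=O\big(D^3H^4S^3A^3\,\delta^{-2}\,\ell^{13/2}\sqrt K\big).$$

A round starts close to a deterministic policy $\sigma$. The filter makes every state it visits exactly deterministic, which excludes states with $d_s^\sigma\gg1/n$. The probe occasionally samples an alternative action at one remaining state and gives it substantial probability. The comparison removes either of the two actions if it is clearly worse. The commit part selects a survivor.

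Call a play of $a\ne\sigma(s)$ at $s$ a *deviation*.

**Definition 3.3** *A round that starts from $\mathrm{prox}_\rho(\sigma)$ is regular if the following hold.*

- *(R1) The probe contains at most one deviation. If this deviation is $(s,a)$, we say that the round tests $(s,a)$. We then also require that at most $1/(8L\rho)$ other probe episodes visit $s$.*
- *(R2) The filter contains no deviation, and the last two parts contain none outside the tested state.*
- *(R3) If the round tests $(s,a)$, then (3) holds at $s$ during the comparison, with $d=d_s^\sigma$ and $q=Q_s^\sigma$. In addition, $s$ is visited in the commit part.*

The theorem is trivial for small $K$, and its proof reduces to the case
$$3S\eta+f\big(2,\tfrac1{4L}\big)\le2(pSA)^2,\qquad 1/\eta\le K.\tag{4}$$
The next two lemmas assume (4). They concern a round with $N_j\le K$ that starts from $\mathrm{prox}_\rho(\sigma)$, and they hold for each possible value of $n$.

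**Lemma 3.4** *A regular round has regret at most $8(T_j\,\mathrm{gap}(\sigma)+\ell)/\eta$. It ends at $\mathrm{prox}_\rho(\sigma')$ for a deterministic policy $\sigma'$. If it tests nothing, then $\sigma'=\sigma$. If it tests $(s,a)$, then*
$$\mathrm{gap}(\sigma')\le\mathrm{gap}(\sigma)-d_s^\sigma\big(Q^\sigma(s,a)-V^\sigma(s)\big)_++3/T_j .$$

**Lemma 3.5**

1. *The round is irregular with probability at most $70(pSA)^2$.*
2. *It is regular and tests some pair with probability at most $2pSA$.*
3. *If $1/2<nd_s^\sigma\le1$ and $a\ne\sigma(s)$, it is regular and tests $(s,a)$ with probability at least $p/20$.*

Useful tests have probability of order $p$, while irregular rounds have probability of order $p^2$. Since there are $\widetilde O(D/p)$ rounds, a small $p$ makes them all regular with high probability. The expected gap then decreases like $1/T_j$, and every round costs $\widetilde O(DSA/\eta)$.

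## 4 Two further schedules

Theorem 3.2 depends polynomially on $1/\delta$. We give two schedules with smaller failure probabilities. The proofs are in Appendix B.

### 4.1 One level at a time

If the step size and floor may depend on the level, the filter and probe are unnecessary.

> **Algorithm 2.** Start from the uniform policy and let $\eta=\eta(A,1/A)$. In sweep $j=0,1,\dots$, run one block for each level $h=H-1,\dots,0$. The block first projects level $h$ with floor $1/A$, which makes it uniform. It then applies $2^j$ updates with parameters $(1,\eta,0)$ to level $h$ only. Stop after $K$ episodes.

All episodes start at $s_0$, and the algorithm does not need to know $D$.

**Theorem 4.1** *With probability at least $1-O(HSA^4\ell^{3/2}/\sqrt K)$, and also in expectation, Algorithm 2 satisfies*
$$\mathit{Regret}=O\big(DH^2SA^4\ell^{7/2}\sqrt K\big).$$

### 4.2 Growing batches

Here the floor is constant and all states share the same parameters.

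**Theorem 4.2** *Let $\iota=\ln(2SAK/\delta)$ and $\rho=\min\{1/A,\ D(S\iota/(LAK))^{1/3}\}$. Start from the uniform policy, and let update $j=0,1,\dots$ have parameters $(m_j,\eta_j,\rho)$, where*
$$m_j=\Big\lceil\Big(1+\frac1{2D}\Big)^j\Big\rceil,\qquad \eta_j=\sqrt{\frac{Sm_j\rho}{2AL^3\iota}}.$$
*With probability at least $1-\delta$,*
$$\mathit{Regret}\le30\,DL^{5/3}S^{1/3}A^{2/3}\iota^{1/3}K^{2/3}.$$

### 4.3 Comparing the schedules

| Result | Schedule | Rate in $K$ | Guarantee |
|---|---|---|---|
| Dim and Mansour | common, constant | $K^{5/6}$ | logarithmic in $1/\delta$ |
| Theorem 3.2 | common | $K^{1/2}$ | polynomial in $1/\delta$ |
| Theorem 4.1 | by level | $K^{1/2}$ | in expectation, and with failure probability $\widetilde O(K^{-1/2})$ |
| Theorem 4.2 | common, constant floor | $K^{2/3}$ | logarithmic in $1/\delta$ |

Reading $D$ for $D_\rho$, the earlier bound is below the trivial bound $HK$ only if $K\ge D^6HS^4A^8$. Since $S\ge H$, Theorems 4.1 and 4.2 are at least as strong throughout this range, up to constants and logarithms.

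## 5 Conclusion and limitations

Projected policy gradient with direct parameterization attains the optimal regret exponent on every MDP for which the $K^{5/6}$ bound is sublinear. A data-independent schedule and a constant baseline suffice.

The constants and polynomial factors are large, and the schedules depend on $K$. Theorems 3.2 and 4.2 also need an upper bound on $D$. Because of the factor $\delta^{-2}$, Theorem 3.2 does not give $\sqrt K$ regret in expectation. We obtain that only with a level-dependent schedule. Whether a common schedule can achieve $\sqrt K$ with logarithmic dependence on $1/\delta$ remains open.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

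M. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

J. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

A. Barua and S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.

J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.

L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

T. Dim and Y. Mansour. Regret minimization of tabular policy gradient. Manuscript, Tel Aviv University.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

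J. Hu, Z. Yu, and L. Xia. Policy optimization in finite-horizon Markov decision processes. arXiv:2612.26733, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Klein, S. Weissmann, and L. Döring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. *ICLR*, 2024.

T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

J. Mei et al. Stochastic gradient succeeds for bandits. *ICML*, 2023.

L. Shani, Y. Efroni, A. Rosenberg, and S. Mannor. Optimistic policy optimization with bandit feedback. *ICML*, 2020.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

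## A Proofs for section 3

The optimality conditions for the projection give $\mathrm{prox}_\rho(y)_a=\max(\rho,y_a-\theta)$, where the *threshold* $\theta$ makes the coordinates sum to one. If $\sum_ay_a\ge1$, we can take $\theta\ge0$. This has two consequences. First, $\mathrm{prox}_\rho\circ\mathrm{prox}_0=\mathrm{prox}_\rho$. Second, an update with floor zero never increases the probability of an action that was not played.

**Lemma A.1** *Let $x$ be a distribution with support $B$, let $a\in B$, and let $J>0$. The threshold of $\mathrm{prox}_0(x+Je_a)$ lies in $[J/|B|,J]$. It equals $J/|B|$ if the support does not shrink. If $J\ge2$, the projection is $e_a$.*

**Proof:** Put $y=x+Je_a$. Then
$$1=\sum_{c\in B}(y_c-\theta)_+\ge1+J-|B|\theta,$$
with equality if the support stays $B$. The upper bound follows from $\sum_c(y_c-J)_+\le1$. If $J\ge2$, the threshold $y_a-1\ge1$ gives $e_a$. □

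**Proof:**[Of Lemma 3.1] Assume $f=f(k,b)<1$, since otherwise there is nothing to prove. Discard the actions outside the support of $x_0$, and let $a^*$ attain $q_*$. Set
$$\xi=\frac{2^{-16}b^2}{k\ell},\qquad \kappa=\frac{\eta L}\xi=\frac{2^{-5}b}{\sqrt{\ell K}},\qquad \lambda=\frac{16\ell}b,\qquad \overline W=\frac{2^{-9}b^2}\ell .$$
Let $B_i$ be the support of $x_i$. These sets decrease with $i$. Let $\widehat g_i$ be the estimate at $s$ from the episode that uses $x_i$. Define the jump $J_i=\eta\|\widehat g_i\|_1$ and $W_t=\sum_{i<t}J_i^2$.

*Step 1: large jumps are unlikely.* Call $a$ *critical* at time $i$ if $0<x_i(a)<\kappa$. Every visit to $s$ has $J_i\ge\eta$, since returns are at least 1. By Lemma A.1, at each visit a critical action that is not played loses mass at least $\eta/k$ or drops to zero.

Hence an action is critical in at most $\lceil k\kappa/\eta\rceil\le2kL/\xi$ visits, up to and including its first play as a critical action. At each such visit it is played with probability less than $\kappa$. The event $F$ that some critical action is played therefore has probability at most $2k^2L\kappa/\xi=f/2$. Outside $F$, every jump satisfies $J_i\le\eta L/\kappa=\xi$.

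*Step 2: concentration.* Define $Y_i(a)=\eta q_a\mathbb 1\{\text{episode $i$ visits }s\}$ if $a$ is critical, and $Y_i(a)=\eta\widehat g_i(a)$ otherwise. For every $a\in B_i$, the conditional mean of $Y_i(a)$ is $\eta dq_a$. We always have $\|Y_i\|_1\le\xi+k\eta L\le2\xi$. Outside $F$, Step 1 gives
$$\sum_i\|Y_i-\eta\widehat g_i\|_1\le k\cdot\frac{2kL}\xi\cdot\eta L=\frac{\xi f}2\le\xi .$$
In particular, $\sum_{i<t}\|Y_i\|_1^2\le2W_t+2\xi^2$ outside $F$.

Let $(w_i)$ be a predictable sequence with $w_i$ supported on $B_i$ and $\|w_i\|_\infty\le1$. Since $2\lambda\xi\le1/2$, Lemma C.1 applies to $\langle w_i,Y_i\rangle$. Outside $F$ and a further event of probability at most $e^{-\ell}$, it gives for all $t$
$$\sum_{i<t}\eta\langle w_i,\widehat g_i-dq\rangle\le2\lambda(W_t+\xi^2)+\frac b{16}+\xi .$$
We have $2\lambda\overline W=b/16$ and $4\lambda\xi^2+\xi\le b/8$. Thus
$$W_t\le\overline W+\xi^2\quad\Longrightarrow\quad\sum_{i<t}\eta\langle w_i,\widehat g_i-dq\rangle\le\frac b4 .\tag{5}$$

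We use (5) for the $2k$ sequences $\pm e_a\mathbb 1\{a\in B_i\}$ and for the sequence $v_i$ defined next. The total failure probability, including $F$, is at most $f/2+(2k+1)/(3K)\le f$. From now on we exclude these events.

*Step 3: a potential.* Let $\phi(y)=y-y^2/(4\xi)$ for $0\le y\le2\xi$, and $\phi(y)=\xi$ for $y\ge2\xi$. This function is concave, and $0\le\phi'\le1$. Define
$$\Phi(x)=\frac1{2k}\sum_a\phi(x(a))-\frac12x(a^*)\in\Big[-\frac12,\frac12\Big].$$
On $B_i$, let $v_i$ be $\nabla\Phi(x_i)$ minus its average over $B_i$. Elsewhere let $v_i$ be zero. Then $\|v_i\|_\infty\le1$. If $a^*\in B_i$ and $\bar q$ is the average of $q$ over $B_i$, then
$$\langle v_i,q\rangle=\frac1{2k}\sum_{a\in B_i}\phi'(x_i(a))(q_a-\bar q)-\frac12(q_*-\bar q)\le0.\tag{6}$$

Call step $i$ *light* if it plays at $s$ an action $a$ with $x_i(a)\le\xi$. We claim that
$$\Phi(x_{i+1})-\Phi(x_i)\le\eta\langle v_i,\widehat g_i\rangle-\frac{J_i^2}{32k\xi}\mathbb 1\{i\text{ light}\}+3\xi\,\mathbb 1\{B_{i+1}\ne B_i\}.\tag{7}$$
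If $s$ is not visited, both sides vanish. Otherwise let $a$ be the action played.

If the support does not shrink, then $x_{i+1}-x_i=J_i(e_a-\mathbf 1_{B_i}/|B_i|)$, and concavity gives the first term. In a light step $|B_i|\ge2$, so coordinate $a$ grows by an amount in $[J_i/2,\xi]$. It stays in the quadratic part of $\phi$, which gives the second term.

If the support shrinks, only coordinate $a$ can grow, and no coordinate moves by more than $J_i\le\xi$. The left side is then at most $\xi$, while the first two terms on the right sum to at least $-2\xi$. This proves (7).

*Step 4: induction.* We show that $W_t\le\overline W$ and $a^*\in B_t$ for all $t$. Both hold at $t=0$. If they hold at $t-1$, then $W_t\le\overline W+\xi^2$, so (5) applies at time $t$.

Let $\tau_t$ be the sum of the first $t$ thresholds. For $a\in B_{t-1}$, inequality (5) gives
$$x_t(a)=\big(x_0(a)+\eta tdq_a+\varepsilon_a-\tau_t\big)_+,\qquad|\varepsilon_a|\le b/4.\tag{8}$$
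Some $a\in B_t$ has $x_t(a)\ge x_0(a)$, so $\tau_t\le\eta tdq_*+b/4$. By (8), $x_t(a^*)\ge b/2>0$.

Summing (7) and using (5) and (6),
$$\sum_{i<t,\ i\text{ light}}J_i^2\le32k\xi\,(1+b/4+3k\xi)\le64k\xi .$$
Every other step has $J_i\le\eta L/\xi=\kappa$. Thus $W_t\le64k\xi+K\kappa^2=\overline W$, which completes the induction.

Finally, for $a\in B_t$, subtract (8) for $a$ from (8) for $a^*$. This gives $\eta td(q_*-q_a)\le2+b/2\le3$. □

For the next two proofs, write $d_s=d_s^\sigma$, $N=N_j$ and $T=T_j$. The parameter choices and (4) give $\rho\le p$, $4pAH\le1$ and $A\rho=\eta\le1/(2L)$. Consequently
$$pn\le m\rho\le2pn,\qquad n\le2HT\le N,\qquad m\le2pAn/\eta\le N.\tag{9}$$

Call a state *settled* if each action other than $\sigma(s)$ has probability at most $\rho$. A floor-zero update with no deviation at a settled state leaves it settled. Moreover, by Lemma A.1, a visit without a deviation in a single-episode update has threshold at least $\eta/A=\rho$. Such a visit makes the state deterministic until the floor is next applied.

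**Proof:**[Of Lemma 3.4] In a regular round, every untested state stays settled.

Suppose the round tests $(s,a)$. The probe adds $J=G_s/L\in[1/L,1]$ to coordinate $a$. Each other visit to $s$ adds at most $2\rho$ to coordinate $\sigma(s)$, so by (R1) these visits add a total of $J'\le1/(4L)$.

The threshold of the probe is $(J+J'-(A-2)\rho)/2\ge\rho$. Indeed, this value removes all other actions, makes the two remaining coordinates sum to one, and gives
$$x_0(a)=\frac{J-J'+A\rho}2\in\Big[\frac1{4L},\frac34\Big].\tag{10}$$
So both remaining actions have probability at least $1/(4L)$. Note that (10) uses only (R1) and the absence of deviations in the filter.

Regard the last update of the round as a floor-zero update followed by $\mathrm{prox}_\rho$. By (R3) and Lemma A.1, the commit part makes $s$ deterministic, on an action $\sigma'(s)$ with $x_N(\sigma'(s))>0$. Let $\sigma'=\sigma$ elsewhere. The final projection then produces $\mathrm{prox}_\rho(\sigma')$. The bound on $\mathrm{gap}(\sigma')$ follows from (1), (3) and $\eta N\ge T$.

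To bound the regret, replace each policy in the round by the policy that equals $\sigma$ at all states where no test is under way. This changes its value by at most $H^2A\rho=H^2\eta$. By (1) and (3), the gap of the replaced policy exceeds $\mathrm{gap}(\sigma)$ by at most

- zero in the filter and the probe;
- $H$ in the first comparison episode;
- $3/(\eta t)$ after $t\ge1$ comparison updates;
- $3/(\eta N)$ in the commit part.

By (9), the round has at most $4N\le8T/\eta$ episodes. Also $4NH^2\eta\le4KH^2\eta\le1/\eta$ and $\sum_{t\le K}1/t\le\ell$. The regret is therefore at most
$$\frac{8T\,\mathrm{gap}(\sigma)}\eta+\frac1\eta+H+\frac{3(\ell+1)}\eta\le\frac{8(T\,\mathrm{gap}(\sigma)+\ell)}\eta .\qquad\square$$

**Proof:**[Of Lemma 3.5] Couple each episode with a *shadow* episode of $\sigma$ that agrees with it until its first deviation. The shadows are independent. Let $U$ be the set of states missed by the $n-1$ shadows of the filter. If the filter has no deviation, then after it only states in $U$ can deviate, and their distributions are unchanged.

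We have $\Pr(s\in U)=(1-d_s)^{n-1}$. Binomial probabilities with $n$ and $n+1$ trials are at most one, so
$$nd_s\Pr(s\in U)\le1,\qquad(nd_s)^2\Pr(s\in U)\le2.\tag{11}$$
Let $Z=n\sum_{s\in U}d_s$. Then $\mathbb EZ\le S$, and $\mathbb EZ^2\le2S^2$ by Cauchy–Schwarz.

Given a filter without deviations, the probe episodes are independent. Each has its first deviation at $s\in U$ with probability at most $A\rho d_s$. Some probe episode therefore deviates with probability at most $mA\rho Z/n\le2pAZ$. Taking expectations proves part 2.

For part 1, we bound the probability of each possible first violation of regularity.

- *A deviation forbidden by (R2).* At a settled state, only the first visit in a single-episode update can deviate. The total probability is at most $SA\rho=S\eta$.
- *Two probe episodes deviate.* The probability is at most $\frac12\mathbb E(2pAZ)^2\le4(pSA)^2$.
- *One probe episode deviates twice.* The probability is at most $2pSA\cdot HA\rho\le S\eta$.
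- *Too many probe episodes visit the tested state.* The other episodes equal their shadows, which are independent of the deviating episode. By Markov's inequality, (9) and (11), the probability is at most
$$\sum_s\Pr(s\in U)\cdot mA\rho d_s\cdot8L\rho md_s\le64p^2LSA\le64(pSA)^2 .$$
- *Condition (3) fails.* Until (R2) is violated, the comparison can be coupled with the process in which all other states follow $\sigma$ exactly. By (10), Lemma 3.1 applies to that process. The probability is at most $f(2,1/(4L))$.
- *The commit part misses the tested state.* By (9), the probability is at most $\sum_smA\rho d_s(1-d_s)^N\le Sm\eta/N\le S\eta$.

By (4), these bounds sum to at most $70(pSA)^2$.

For part 3, the filter has no deviation and $s\in U$ with probability at least $1/e-S\eta\ge1/3$. Each probe episode then has first deviation $(s,a)$ with probability at least $(1-HA\rho)d_s\rho\ge d_s\rho/2$. Since $m\rho d_s\ge p/2$, some episode does so with probability at least $1-e^{-p/4}\ge p/5$. Subtracting the probability of an irregular round leaves $p/15-70(pSA)^2\ge p/20$. □

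**Proof:**[Of Theorem 3.2] Note that $1/\eta=2^{28}L^4\ell^{3/2}\sqrt K$. If the first condition in (4) fails, then $\sqrt K=O(D^2H^2S^3A^2\ell^{9/2}\delta^{-2})$. If the second fails, then $K<1/\eta$. In both cases the bound $\mathit{Regret}\le HK$ proves the theorem, using $H\le S$. So assume (4).

Let $R$ be the last index with $N_R\le K$. Round $R$ has at least $2N_R\ge N_{R+1}>K$ episodes. It therefore suffices to bound the regret of rounds $0,\dots,R$, run in full. Since $T_R\le K$ and $I\le2\ell$,
$$R+1\le3\ell/\chi\le120D\ell^2/p .$$
By Lemma 3.5, all these rounds are regular except with probability $8400D\ell^2S^2A^2p\le\delta/2$.

If rounds $0,\dots,j-1$ are regular, round $j$ starts from some $\mathrm{prox}_\rho(\sigma_j)$, and we set $X_j=\mathrm{gap}(\sigma_j)$. Otherwise we set $X_j=0$. In the first case, condition on the past, write $\sigma=\sigma_j$, and let
$$\gamma_s=d_s^\sigma\big(\max_aQ^\sigma(s,a)-V^\sigma(s)\big).$$
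By (1) and the definition of $D$, we have $\sum_s\gamma_s\ge X_j/D$. States with $d_s^\sigma<1/(HT_j)$ contribute at most $S/T_j$ to this sum.

For any other state, $1/d_s^\sigma\le HT_j\le K$. So with probability at least $1/I$, the round draws an $n$ with $1/2<nd_s^\sigma\le1$. Lemmas 3.4 and 3.5 now give
$$\mathbb E[X_{j+1}\mid\text{past}]\le X_j-\frac p{20I}\Big(\frac{X_j}D-\frac S{T_j}\Big)+\frac{6pSA}{T_j}\le(1-\chi)X_j+\frac{250\chi DSA\ell}{T_j}.$$
The final bound also holds after an irregular round, since then $X_{j+1}=0$. We have $X_0\le H$ and $1-\chi/2\le T_j/T_{j+1}$. By induction,
$$\mathbb EX_j\le500DSA\ell/T_j .$$

Applying Lemma 3.4 to every round,
$$\mathbb E\big[\mathit{Regret}\cdot\mathbb 1\{\text{all rounds are regular}\}\big]\le\frac{8(R+1)(500DSA\ell+\ell)}\eta=O\Big(\frac{D^2SA\ell^3}{p\eta}\Big).$$
Apply Markov's inequality at level $\delta/2$ and substitute $p$ and $\eta$. □

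## B Proofs for section 4

**Proof:**[Of Theorem 4.1] During a block of level $h$, the quantities $d_s^\pi$ and $Q_s^\pi$ are constant for $s\in\mathcal S_h$, because they depend only on other levels. There are at most $2\ell$ sweeps. By Lemma 3.1, condition (3) holds for all these states in all blocks, except with probability $2\ell Sf(A,1/A)$. Assume that it does.

Let $\bar\pi^j$ be the policy at the end of sweep $j$. After the block of $s$, the sweep changes only earlier levels. So $Q_s^{\bar\pi^j}$ is the vector $q$ of that block. The visit probability in that block is at least $d_s^{\pi^*}/D$. By (1) and (3),
$$\mathrm{gap}(\bar\pi^j)\le\frac{3DS}{\eta2^j}.$$

Now consider a block of level $h$ in sweep $j\ge1$. Compare the policy after $t\ge1$ of its updates with the policy just before the level was made uniform. By (1) and (3), the value has dropped by at most $3|\mathcal S_h|/(\eta t)$. In particular, the completed blocks of the sweep lose at most $3S/(\eta2^j)$ in total. Adding $\mathrm{gap}(\bar\pi^{j-1})$, the current gap is at most
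$$\frac{9DS}{\eta2^j}+\frac{3|\mathcal S_h|}{\eta t}.$$

The first episode of each block costs at most $H$, and sweep 0 consists only of such episodes. Every sweep therefore costs at most $(9DSH+3S\ell)/\eta+H^2$. The total is $O(DSH\ell^2/\eta)$, as claimed.

The failure event adds at most $HK\cdot2\ell Sf(A,1/A)=O(H^2SA^4\ell^{3/2}\sqrt K)$ to the expectation. □

**Lemma B.1** *Let $w\in\Delta_\rho$, $u>0$, $x=\mathrm{prox}_\rho(w+uq+\zeta)$ and $\gamma=\max_{y\in\Delta_\rho}\langle q,y-w\rangle$. For every $\beta\in[0,1]$,*
$$\langle q,x-w\rangle\ge\beta\gamma-\frac{\beta^2}u-\frac{\|\zeta\|_2^2}{2u}.$$

**Proof:** The point $x$ maximizes the 1-strongly concave function $\Psi(y)=\langle uq+\zeta,y-w\rangle-\frac12\|y-w\|_2^2$ on $\Delta_\rho$. So $\Psi(x)\ge\Psi(y)+\frac12\|x-y\|_2^2$ for $y\in\Delta_\rho$. Since $\langle\zeta,y-x\rangle+\frac12\|x-y\|_2^2\ge-\frac12\|\zeta\|_2^2$, we get
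$$u\langle q,x-w\rangle\ge u\langle q,y-w\rangle-\tfrac12\|y-w\|_2^2-\tfrac12\|\zeta\|_2^2 .$$
Take $y=w+\beta(y^*-w)$, where $y^*$ attains $\gamma$, and use $\|y^*-w\|_2^2\le2$. □

**Proof:**[Of Theorem 4.2] If $\rho=1/A$, the claimed bound exceeds $HK$. So assume $\rho<1/A$.

Consider an update from $\pi$ to $\pi'$ with parameters $(m,\eta,\rho)$, and write $d=d^\pi$ and $d'=d^{\pi'}$. Both are positive, since all states are reachable. Each summand in (2) lies in $[0,L/\rho]$ and has variance at most $d_sL^2/\rho$. By Theorem C.2, with probability at least $1-\delta$, all updates and all pairs satisfy
$$|\widehat g_s(a)-d_sQ^\pi(s,a)|\le L\sqrt{\frac{2d_s\iota}{m\rho}}+\frac{L\iota}{m\rho}.$$

Split $\eta(\widehat g_s-d_sQ_s^\pi)=\zeta+\zeta'$ according to these two terms. We handle $\zeta$ by Lemma B.1 with $u=\eta d_s$. Since the projection is nonexpansive, $\zeta'$ costs at most $\|Q_s^\pi\|_2\|\zeta'\|_2$. Let $\gamma_s=\max_{y\in\Delta_\rho}\langle Q_s^\pi,y-\pi_s\rangle$. For any $\beta_s\in[0,1]$, we obtain
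$$\langle Q_s^\pi,\pi_s'-\pi_s\rangle\ge\beta_s\gamma_s-\frac{\beta_s^2}{\eta d_s}-\frac{2AL^2\eta\iota}{m\rho}.$$

Choose $\beta_s=d_s^{\pi^*}/(Dd_s')\le1$, so that $d'_s\beta_s^2/d_s\le1$. Taking $y=(1-A\rho)\pi_s^*+\rho\mathbf 1$ and using (1) gives $\sum_sd_s^{\pi^*}\gamma_s\ge\mathrm{gap}(\pi)-H^2A\rho$.

Let $z_j$ be the gap before update $j$, minus $H^2A\rho$. Multiply the last display by $d_s'$, sum over $s$, and use (1):
$$z_{j+1}\le\Big(1-\frac1D\Big)z_j+\frac S{\eta_j}+\frac{2AL^3\eta_j\iota}{m_j\rho}=\Big(1-\frac1D\Big)z_j+\frac E{\sqrt{m_j}},\qquad E=\sqrt{\frac{8SAL^3\iota}\rho}.$$

Put $\mu_j=(1+1/(2D))^j$. Since $z_0\le H\le E$, induction gives $z_j\le2DE/\sqrt{\mu_j}$. If episode $k$ belongs to batch $j$, then $k\le2\sum_{i\le j}\mu_i\le6D\mu_j$. Hence
$$\mathit{Regret}\le H^2A\rho K+\sum_{k=1}^K2DE\sqrt{6D/k}\le L^2A\rho K+10D^{3/2}E\sqrt K .$$
Substituting $\rho$ gives the claim, with constant $1+10\sqrt8<30$. □

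## C Concentration bounds

Both bounds below are standard.

**Lemma C.1** *Let $(X_i)$ be an adapted sequence, let $\mathbb E_i$ denote expectation given the history before $X_i$, and let $\lambda>0$ satisfy $|\lambda X_i|\le1/2$ for all $i$. With probability at least $1-e^{-\ell}$, for all $t$,*
$$\sum_{i<t}(X_i-\mathbb E_iX_i)\le\lambda\sum_{i<t}X_i^2+\frac\ell\lambda .$$

**Proof:** For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence $\mathbb E_ie^{\lambda X_i-\lambda^2X_i^2}\le e^{\lambda\mathbb E_iX_i}$. The process $\exp\sum_{i<t}(\lambda X_i-\lambda\mathbb E_iX_i-\lambda^2X_i^2)$ is therefore a nonnegative supermartingale starting at 1. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. □

**Theorem C.2 (Bernstein's inequality)** *Consider $m$ independent, identically distributed variables in $[0,c]$ with variance at most $v$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2v\iota/m}+c\iota/m$ of its mean.*
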